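# Distributionally Robust Markov Decision Processes with Parameters Drawn Once: A Nearly Smallest Uncertainty Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite discounted Markov decision processes whose parameters are known through nested confidence sets, are independent across states, and are drawn once instead of afresh at each visit. We construct an explicit convex uncertainty set for which the robust value of a stationary policy is a lower bound on its true value with probability at least $1-\delta$, under every admissible distribution. The set depends on neither the number of states nor the discount factor. For polytopic confidence sets its Bellman update takes polynomial time.

We also prove a converse. Any Bellman update, convex or not, that uses only local data and gives this guarantee in all MDPs is at least as conservative as ours with a rescaled $\delta$. The rescaling tends to one when $\delta$ is much smaller than the inverse square of the number of levels and much larger than the probability allowed outside the innermost set. For two levels and the expected-value criterion, our construction is exactly optimal in the same sense. Finally, we give a size-free guarantee for arbitrary independent priors with bounded rewards, with an explicit set for Dirichlet priors.

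## 1 Introduction

A robust Markov decision process (MDP) guards against parameter error by planning for the worst member of an uncertainty set [2, 3]. To make use of probabilistic information, Xu and Mannor [1] gave each state nested sets $\mathcal P^1\subseteq\dots\subseteq\mathcal P^n$, where $\mathcal P^i$ contains the parameter with probability at least $\lambda_i$. They proved that maximizing the worst-case expected reward is a robust MDP with the set $\sum_i(\lambda_i-\lambda_{i-1})\mathcal P^i$. They proposed this as a principle for designing uncertainty sets, and asked what it can say about Bayesian models.

In all their formulations, including the one they call stationary, each visit to a state receives an independent parameter. A confidence region or a posterior, however, describes a parameter that is unknown and fixed. There the reduction fails, because a bad parameter can bring the process back to the same state many times. The decision maker also lives with a single draw, and so needs a bound that holds with high probability. This is the percentile criterion of Delage and Mannor [4].

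Exact dynamic programming is not available for this model. Benyamine et al. [5] show that, for kernels drawn once, the only nonconstant monotone law-invariant criteria that satisfy Bellman equations are the essential infimum and supremum. The question is therefore how small an uncertainty set can be while its robust value remains a valid bound.

Gupta [6] studied this question for single-stage Bayesian problems. For MDPs, the constructions of Petrik and Russel [7], Behzadian et al. [8] and Lobo et al. [9] take a union bound. Each state receives a failure probability of at most $\delta/|S|$, where $S$ is the state set. For nested sets, this discards all the probabilistic information once $|S|>\delta/(1-\lambda_{n-1})$.

We answer the question for the nested-set model, up to a rescaling of $\delta$. With two levels, the set of [1] consists of mixtures of an inner and an outer parameter in which the outer one supplies at most a fraction $1-\lambda_1$ of the *total mass*. For parameters drawn once, it should instead supply at most a fraction of about $(1-\lambda_1)/\delta$ of the probability of *some one transition*. Theorem 1 shows that this rule is sufficient for any number of levels. Theorem 2 shows that it is necessary.

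**Motivating example.** An agent crosses a corridor of $N$ cells. A normal cell takes one step. Each cell is damaged with probability at most 1%, and a damaged cell takes up to 100 steps on average. The reduction of [1] predicts 1.01 steps per cell, although the mean can be 1.99. At 90% confidence and $N>10$, the union bound certifies only 100 steps per cell. Our set certifies 11 for every $N$, and no figure below 10 is valid for every $N$. Section 5 gives the details.

The difficulty in the proof is that the weight of each state in the value is random and depends on all the parameters. Varying one state's parameter while holding the others fixed is an idea of Kalikow [10], who used it for expected occupation times of random walks in random environments. To control probabilities, we normalize the occupation times and prove a maximum principle for changing several states at once. The resulting statistic is a harmonic mean of $p$-values [11, 12] whose weights depend on the $p$-values themselves.

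## 2 Preliminaries and Problem Setup

An MDP has a finite state set $S$, finite action sets, an initial state $s^{\rm ini}$ and a discount factor $\gamma\in(0,1)$. The parameter of a state-action pair is $\theta_{sa}=(p,r)$, where $p$ is a distribution on a list $X$ of successors and $r$ is the reward. The whole collection $\theta$ is drawn once from a distribution $\mu$. We write $u(\pi,\theta)$ for the expected discounted reward of policy $\pi$ given $\theta$. Policies are stationary and deterministic. We put $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

Fix $n\ge2$ and levels $0<\lambda_1<\dots<\lambda_n=1$. Each pair has a *local model* $\mathcal M_{sa}$, consisting of nonempty convex compact sets $\mathcal P^1_{sa}\subseteq\dots\subseteq\mathcal P^n_{sa}$. The distribution $\mu$ is *admissible* if the parameters of different states are independent and $\mu(\theta_{sa}\in\mathcal P^i_{sa})\ge\lambda_i$ for all $s,a,i$.

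The state-wise sets of [1] give local models by projection. No independence between actions is assumed, so in that setting any fixed mixed action can be included as an extra action. For $2\le j\le n$ let

$$\varepsilon_j=1-\lambda_{j-1},\qquad K=\sum_{j=2}^n\frac{\lambda_j-\lambda_{j-1}}{\varepsilon_j}.$$

The last term of $K$ equals one. Each other term equals $1-\varepsilon_{j+1}/\varepsilon_j\le\ln(\varepsilon_j/\varepsilon_{j+1})$. Hence

$$1\le K\le\min\{n-1,\ 1+\ln(1/\varepsilon_n)\}.$$

The next definition describes the methods with which we compare ours. It includes uncertainty sets, penalties and quantile updates.

**Definition 1.** A *backup* $\Phi$ assigns a number $\Phi(\mathcal M,q)$ to each local model $\mathcal M$ and vector $q\in\mathbb R^X$. It does not depend on the names of the successors, and it equals $r+p\cdot q$ when the parameter $(p,r)$ is known. It *accepts* a policy $\pi$ and a vector $v\in\mathbb R^S$ if

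$$v(s)\le\Phi(\mathcal M_{s,\pi(s)},\gamma v)\quad\text{for all }s.$$

It is *$\delta$-safe* if $\mu\big(u(\pi,\theta)<v(s^{\rm ini})\big)\le\delta$ for every MDP, every accepted $(\pi,v)$ and every admissible $\mu$. It is *safe in expectation* if the same holds with the conclusion $\mathbb E_\mu u(\pi,\theta)\ge v(s^{\rm ini})$.

Given $(\pi,v)$, write $\theta_s=\theta_{s,\pi(s)}$. Define the *residual* $\xi_s(p,r)=r+\gamma p\cdot v-v(s)$ and the occupancy $G_s(\theta)=\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid\theta)$. Telescoping gives

$$u(\pi,\theta)-v(s^{\rm ini})=\sum_sG_s(\theta)\,\xi_s(\theta_s).\tag{1}$$

## 3 Parameters drawn once: The nested-set case

We first define the uncertainty set. For a local model, let $X^1$ be the set of successors that have positive probability under some member of $\mathcal P^1$.

**Definition 2.** For $D>0$, the set $\widehat{\mathcal P}(D)$ is the convex hull of the points $(1-\omega)\theta'+\omega\theta$, where $\theta'=(p',r')\in\mathcal P^1$, $\theta=(p,r)\in\mathcal P^j$ for some $j\ge2$, $\omega\in[0,1]$, and

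$$\omega p(x)\le\frac{\varepsilon_j}{D}\Big[(1-\omega)p'(x)+\omega p(x)\Big]\quad\text{for at least one }x\in X^1.\tag{2}$$

Its robust backup is $\Phi_D(\mathcal M,q)=\min_{(p,r)\in\widehat{\mathcal P}(D)}(r+p\cdot q)$.

The set is compact and shrinks as $D$ grows. With $m_j=(D/\varepsilon_j-1)^+$, the inequality in (2) is equivalent to $m_j\omega p(x)\le(1-\omega)p'(x)$.

The backup $\Phi_D$ accepts the optimal policy and value of the robust MDP with these sets [2, 3]. The next two theorems are our main result.

**Theorem 1.** *Let $d=D/\lambda_1$.*

1. *If $\Phi_D$ accepts $(\pi,v)$, then for every admissible $\mu$,*
$$\mu\big(u(\pi,\theta)<v(s^{\rm ini})\big)\le d\,\min\Big\{K,\ \big(1+K\sqrt{2d}\big)^2\Big\}.$$
*In particular, for $\delta\in(0,1)$ the backup $\Phi_{D_-}$ is $\delta$-safe, where*
$$D_-=\frac{\lambda_1\delta}{\min\{K,(1+K\sqrt{2\delta})^2\}}.$$
2. *$\Phi_D$ is safe in expectation if $D\le\lambda_1/K$, or if $n=2$ and $D\le1$.*

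**Theorem 2.** *Let $\Phi$ be any backup.*

1. *If $\Phi$ is $\delta$-safe for some $\delta\in(0,1)$, then $\Phi\le\Phi_{D_+}$ for every local model and every $q$, where*
$$D_+=L+\min\{L,1-\lambda_1\},\qquad L=\ln\frac1{1-\delta}.$$
2. *If $\Phi$ is safe in expectation, then $\Phi\le\Phi_1$.*

The robust Bellman operator is a monotone contraction. So no $\delta$-safe backup certifies more than the robust value at $D_+$, in any MDP, while the robust value at $D_-$ is always certified. The two theorems match as follows.

- If $K^2\delta\to0$ and $(1-\lambda_1)/\delta\to0$, then $D_-/\delta\to1$ and $D_+/\delta\to1$.
- If $\lambda_1\ge1/2$ and $K^2\delta\le1/2$, then $D_-\ge\delta/8$ and $D_+\le3\delta$.
- For any levels and any $\delta\le1/2$, we have $D_+/D_-\le3K/\lambda_1$.
- For $n=2$, $\Phi_1$ is exactly the largest backup that is safe in expectation.

The new update reduces to linear optimization over the original confidence sets.

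**Theorem 3.** *Write $f(\theta)=r+p\cdot q$. Then*

$$\Phi_D(\mathcal M,q)=\min_{j\ge2,\ x\in X^1}\ \sup_{\tau\ge0}\ \min\Big\{\min_{\mathcal P^1}\big[f-\tau p(x)\big],\ \min_{\mathcal P^j}\big[f+m_j\tau p(x)\big]\Big\}.$$

*If the data are rational and the confidence sets are polytopes given by inequalities, then $\Phi_D$ is the minimum of at most $(n-1)|X|$ linear programs of polynomial size.*

*Proof.* Fix $j$ and $x$. The triples $((1-\omega)\theta',\omega\theta,\omega)$ form the convex hull of $\mathcal P^1\times\{0\}\times\{0\}$ and $\{0\}\times\mathcal P^j\times\{1\}$, which is compact. The objective and the constraint $m_j\omega p(x)\le(1-\omega)p'(x)$ are linear in the triple. Dualizing the constraint and applying the minimax theorem gives the formula. For polytopes, the triples are described by the inequalities of $\mathcal P^1$ and $\mathcal P^j$ with right-hand sides multiplied by $1-\omega$ and $\omega$. ∎

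Value iteration started from a sufficiently low constant converges geometrically, and each iterate is accepted together with its greedy policy. Stopping early therefore preserves the guarantee.

### 3.1 Proof of Theorem 1

The proof has three steps. We first rewrite acceptance as a comparison between a bad parameter and an inner one. We then attach a clock to each state, under which a bad parameter has larger transition rates than any inner one. Finally, we show that larger rates reduce a state's share of the total time, which lets us replace bad parameters by inner ones inside expectations.

**Lemma 1.** *An affine function $\xi$ is nonnegative on $\widehat{\mathcal P}(D)$ if and only if*

$$\xi(\theta)\,p'(x)+m_j\,\xi(\theta')\,p(x)\ge0\quad\text{for all }j\ge2,\ \theta\in\mathcal P^j,\ \theta'\in\mathcal P^1,\ x\in X.\tag{3}$$

*Either condition implies $\xi\ge0$ on $\mathcal P^1$.*

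*Proof.* For the last claim, take $\omega=0$ in Definition 2, or $\theta=\theta'$ in (3).

Suppose $\xi\ge0$ on $\widehat{\mathcal P}(D)$. If $p'(x)=0$, then (3) is immediate. Otherwise $\omega=p'(x)/(p'(x)+m_jp(x))$ satisfies (2), and evaluating $\xi$ at the corresponding mixture gives (3).

Conversely, assume (3), and let $\theta',\theta,\omega,x$ satisfy (2). If $p'(x)>0$, then

$$p'(x)\big[\omega\xi(\theta)+(1-\omega)\xi(\theta')\big]\ge\omega\big[\xi(\theta)p'(x)+m_j\xi(\theta')p(x)\big]\ge0.$$

If $p'(x)=0$, then $m_j\omega p(x)=0$. Apply (3) with a point of $\mathcal P^1$ that gives $x$ positive probability, and multiply by $\omega$. This gives $\omega\xi(\theta)\ge0$. In both cases $\xi$ is nonnegative at the mixture. ∎

Fix an accepted pair $(\pi,v)$, so that each $\xi_s$ satisfies (3). Call $\theta_s\in\mathcal P^n$ *inner* if it lies in $\mathcal P^1$, and *bad* if $\xi_s(\theta_s)<0$. Let $J$ be the least index with $\theta_s\in\mathcal P^J$. For a bad parameter, (3) forces $J\ge2$ and $m_J>0$. Define functions of $\theta_s$ by

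$$(\sigma_s,e_s)=\begin{cases}(\xi_s,\ 0)&\text{if }\xi_s\ge0,\\ (|\xi_s|/m_J,\ D/\varepsilon_J)&\text{if }\xi_s<0.\end{cases}$$

Then $\xi_s=\sigma_s(1-e_s)$. We regard $\sigma_s$ as the duration of a visit to $s$.

If $\theta_s$ is bad and $\theta'_s$ is inner, (3) reads $\sigma_sp'_s(x)\le\sigma'_sp_s(x)$. Summing over $x$ gives the first of the following two relations, and dividing gives the second:

$$0<\sigma_s\le\sigma'_s,\qquad \frac{p_s(x)}{\sigma_s}\ge\frac{p'_s(x)}{\sigma'_s}\quad\text{for all }x.\tag{4}$$

Fix $\eta>0$, and define the times and shares

$$T_s=G_s\sigma_s,\qquad W=\eta+\sum_sT_s,\qquad w_s=T_s/W.$$

The shares sum to at most one. By (1),

$$u(\pi,\theta)\le v(s^{\rm ini})-\eta\quad\Longleftrightarrow\quad\sum_se_sw_s\ge1.\tag{5}$$

**Lemma 2 (maximum principle).** *Let $\theta$ and $\theta'$ agree outside a nonempty set $I$ of states. Suppose $\theta_s$ is bad and $\theta'_s$ is inner for every $s\in I$. Then some $i\in I$ has both $T_i(\theta)\le T_i(\theta')$ and $w_i(\theta)\le w_i(\theta')$.*

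*Proof.* Primes denote quantities under $\theta'$. The two chains have the same law until they first enter $I$. If $I$ is unreachable, the claim is trivial. Otherwise let $i$ minimize $T_s/T'_s$ over the states $s\in I$ with $G'_s>0$, and put $c=\min\{1,T_i/T'_i\}$.

For $s\in I$ we have $T_s\ge cT'_s$, so (4) gives $G_sp_s(x)\ge c\,G'_sp'_s(x)$. For $o\notin I$, let $H(x,o)$ be the expected discounted number of visits to $o$ before $I$ is entered, starting from $x$. It is the same in both chains, and

$$G_o=H(s^{\rm ini},o)+\gamma\sum_{s\in I}\sum_xG_sp_s(x)H(x,o)\ge c\,G'_o.$$

Since $\sigma_o=\sigma'_o$ and $c\le1$, it follows that $W\ge cW'$.

Suppose $T_i>T'_i$. Then $c=1$, so $G_o\ge G'_o$ outside $I$. Since $\sigma_s\le\sigma'_s$, we also have $G_s\ge G'_s$ on $I$, strictly at $i$. This is impossible, because both occupancy vectors sum to $1/(1-\gamma)$.

Hence $T_i=cT'_i\le T'_i$. Together with $W\ge cW'$, this gives $w_i\le w'_i$. ∎

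We now bring in an admissible $\mu$. Since $\mu(J\ge j)\le\varepsilon_j$, the index $J$ is stochastically dominated by the distribution with masses $\lambda_1,\lambda_2-\lambda_1,\dots,\lambda_n-\lambda_{n-1}$. As $D/\varepsilon_j$ increases with $j$,

$$\Pr(e_s\ge t)\le D/t\quad(t>0),\qquad\mathbb Ee_s\le DK.\tag{6}$$

For each state, draw an independent $\theta'_s$ from the law of $\theta_s$ conditioned on $\mathcal P^1$. Let $\theta^s$ be $\theta$ with $\theta_s$ replaced by $\theta'_s$, and let $\theta^{ij}$ be the result of making this replacement at both $i$ and $j$. Quantities written without an argument are evaluated at $\theta$.

The law of $\theta'_s$ has density at most $1/\lambda_1$ with respect to that of $\theta_s$, and $e_s$ is independent of $\theta^s$. So for any function $F\ge0$, which may also depend on the $\theta'_i$ with $i\ne s$,

$$\mathbb EF(\theta^s)\le\mathbb EF(\theta)/\lambda_1,\qquad\mathbb E[e_sF(\theta^s)]\le dK\,\mathbb EF(\theta).\tag{7}$$

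Put $z_s=e_sw_s$.

*One bad state.* Lemma 2 with $I=\{s\}$ gives $z_s\le e_sw_s(\theta^s)$. By (7),

$$\mathbb E\sum_sz_s\le dK.\tag{8}$$

Conditioning on $\theta^s$ and using (6) and (7), we also get, for $0<t<1$,

$$\sum_s\Pr(z_s\ge1-t)\le\frac{D}{1-t}\sum_s\mathbb Ew_s(\theta^s)\le\frac d{1-t}.\tag{9}$$

*Two bad states.* Suppose $\theta_i$ and $\theta_j$ are both bad. Lemma 2 with $I=\{i,j\}$ bounds one of the two shares, and Lemma 2 with a single state bounds the other. Hence

$$z_iz_j\le e_ie_j\big[w_i(\theta^{ij})w_j(\theta^j)+w_j(\theta^{ij})w_i(\theta^i)\big].$$

This holds trivially if either parameter is not bad. Apply (7) at $j$ with $F=e_iw_i(\theta^i)w_j(\theta)$, sum over $j$, and then apply (7) at $i$:

$$\mathbb E\sum_{i<j}z_iz_j\le dK\sum_i\mathbb E\Big[e_iw_i(\theta^i)\sum_{j\ne i}w_j\Big]\le dK\sum_i\mathbb E\big[e_iw_i(\theta^i)\big]\le(dK)^2.\tag{10}$$

*Conclusion of part 1.* By (8), the event in (5) has probability at most $dK$. For the second bound, suppose $Z=\sum_sz_s\ge1$ and every $z_s<1-t$. Then

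$$\sum_{i<j}z_iz_j=\tfrac12\sum_sz_s(Z-z_s)\ge t/2.$$

By (9), (10) and Markov's inequality, the event in (5) has probability at most

$$\min_{0<t<1}\Big(\frac d{1-t}+\frac{2d^2K^2}t\Big)=d\big(1+K\sqrt{2d}\big)^2.$$

Letting $\eta\downarrow0$ proves the stated bound. For $D=D_-$ we have $d\le\delta$, so the bound is at most $\delta$.

*Part 2.* We have $G_s\xi_s=T_s(1-e_s)$. This equals $T_s$ for an inner parameter and is negative only for a bad one. In the latter case Lemma 2 gives $T_s\le T_s(\theta^s)$. Therefore

$$\mathbb E[G_s\xi_s]\ge\big(\lambda_1-\mathbb E(e_s-1)^+\big)\,\mathbb ET_s(\theta^s).$$

In general $\mathbb E(e_s-1)^+\le DK$. For $n=2$ it is at most $(D-\varepsilon_2)^+$, which is at most $\lambda_1$ when $D\le1$. Summing over $s$ in (1) completes the proof. ∎

### 3.2 Proof of Theorem 2

Let $\mathcal L$ be the set of functions $\ell(p)=c\cdot p$ with all $c_x>0$. The next lemma shows that the rest of an MDP can divide a residual by any such function.

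**Lemma 3.** *Fix $q\in\mathbb R^X$, $t\in\mathbb R$, $\ell\in\mathcal L$ and $N\ge1$, and put $\xi(p,r)=r+p\cdot q-t$. There are a single-action MDP and a vector $v$ with the following properties. States $s_1,\dots,s_N$ have arbitrary parameters $\theta_k=(p_k,r_k)$. They satisfy $v(s_k)=t$, and $\gamma v=q$ on their successors. Every other state has a known parameter and residual zero. Finally, $u-v(s^{\rm ini})$ is a fixed positive multiple of $\sum_{k=1}^N\xi(\theta_k)/\ell(p_k)$.*

*Proof.* Scale $\ell$ so that $\max_xc_x=1$. Choose $\gamma<1$ with $1-\gamma^2\le\min_xc_x$, and put $h_x=(1-c_x)/\gamma^2\in[0,1]$.

The initial state has reward $0$ and $v=\gamma t$, and it moves to a uniformly chosen $s_k$. The successors of $s_k$ are states $(k,x)$ for $x\in X$. State $(k,x)$ has reward $q_x/\gamma-\gamma h_xt$ and $v=q_x/\gamma$. It returns to $s_k$ with probability $h_x$. Otherwise it moves to an absorbing state with reward $0$ and $v=0$.

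The residuals are as claimed, and

$$G_{s_k}=\frac{\gamma/N}{1-\gamma^2h\cdot p_k}=\frac{\gamma}{N\ell(p_k)}.$$

Now apply (1). ∎

Fix $\mathcal M$ and $q$, and set $t=\Phi(\mathcal M,q)$. If each $s_k$ has local model $\mathcal M$, then $\Phi$ accepts the vector $v$ of Lemma 3.

Take $\theta'\in\mathcal P^1$, $\theta\in\mathcal P^j$ with $j\ge2$, and $\ell\in\mathcal L$. Write $y'=\xi(\theta')/\ell(p')$ and $y=\xi(\theta)/\ell(p)$. The point mass at $\theta'$ is admissible, so either kind of safety forces $y'\ge0$. The law with mass $\varepsilon_j$ at $\theta$ and mass $1-\varepsilon_j$ at $\theta'$ is also admissible. Give this law to each $s_k$.

For part 1, let $m=\lfloor L/\varepsilon_j\rfloor$ and $N=m+1$. If $y+my'<0$, then $u<v(s^{\rm ini})$ whenever at least one state draws $\theta$. This has probability at least

$$1-(1-\varepsilon_j)^{m+1}>1-e^{-L}=\delta,$$

which contradicts safety. So $y+my'\ge0$. If $m\ge1$, then $\varepsilon_j\le\min\{L,1-\lambda_1\}$, and hence $D_+/\varepsilon_j-1\ge m$. Thus $m_j\ge m$ in all cases when $D=D_+$, and $y+m_jy'\ge0$.

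For part 2, take $N=1$. Safety in expectation gives $\varepsilon_jy+(1-\varepsilon_j)y'\ge0$, which is $y+m_jy'\ge0$ for $D=1$.

In both parts we have shown that $\xi(\theta)\ell(p')+m_j\xi(\theta')\ell(p)\ge0$ for every $\ell\in\mathcal L$. Letting $c$ tend to a unit vector gives (3). By Lemma 1, $\xi\ge0$ on $\widehat{\mathcal P}(D)$. This says that $t\le\Phi_D(\mathcal M,q)$. ∎

**Remark.** The proof uses at most $1+L/\varepsilon_n$ uncertain states, which is about the size at which the union bound becomes useless. It does use discount factors close to one. A backup designed for one fixed $\gamma$ may be less conservative.

## 4 Parameters drawn once: General priors

We turn to the Bayesian question of [1]. Fix $(\pi,v)$. The $\theta_s$ are still independent, but the law of $\theta_s$ now belongs to an arbitrary set $\mathcal C_s$ of distributions with uniformly bounded rewards. A singleton $\mathcal C_s$ is a prior or a posterior.

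For a set $\mathcal C$ and a residual $\xi$, write $Y=\xi/\ell(p)$ and define, with $0/0=0$,

$$\overline\delta(\mathcal C,\xi)=\sup_{\nu\in\mathcal C,\ \ell\in\mathcal L}\frac{\mathbb E_\nu\min\{1,Y^-\}}{\mathbb E_\nu[Y^+/(1+Y^+)]},\qquad\underline\delta(\mathcal C,\xi)=\sup_{\nu\in\mathcal C,\ \ell\in\mathcal L}\frac{\nu(Y^-\ge1)}{\mathbb E_\nu[Y^+/(1+Y^+)]}.$$

**Theorem 4.**

1. *In every MDP, $\Pr\big(u<v(s^{\rm ini})\big)\le\max_s\overline\delta(\mathcal C_s,\xi_s)$.*
2. *Fix $\mathcal C$ and $\xi$. Consider the instances in which each state either has a law in $\mathcal C$ and residual $\xi$, or has a known parameter and residual zero. The supremum of $\Pr\big(u<v(s^{\rm ini})\big)$ over these instances is at least $\min\{1,\underline\delta(\mathcal C,\xi)\}/18$.*

The two quantities differ only in that an indicator is replaced by its concave envelope. We do not claim that they are within a constant factor for every prior.

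For Dirichlet priors there is an explicit convex set. Let $\alpha$ be a positive vector on $X$ with total $|\alpha|>1$. Let $\mathcal J$ be the set of distributions $b$ on $X$ with $(|\alpha|-1)b\le\alpha$. These are the normalized count vectors left after one unit of count is deleted. Put

$$\mathcal U_\delta(\alpha)=\Big\{p:\ \min_{b\in\mathcal J}\mathrm{KL}(b\,\|\,p)\le\frac{\ln(1/\delta)}{|\alpha|-1}\Big\}.$$

**Theorem 5.** *Let $\delta\in(0,1)$. Suppose rewards are known and $p_{sa}\sim\mathrm{Dirichlet}(\alpha_{sa})$ with $|\alpha_{sa}|>1$, independently across states. If the robust backup with sets $\mathcal U_\delta(\alpha_{sa})$ accepts $(\pi,v)$, then $\Pr\big(u<v(s^{\rm ini})\big)\le\delta$.*

The Chernoff bound for one linear function of one Dirichlet vector uses the radius $\ln(1/\delta)/|\alpha|$ [13, Lemma D.1]. Thus passing to an entire MDP costs one count at each state.

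Both upper bounds come from the following lemma.

**Lemma 4.** *Let $\sigma_s\ge0$ be random variables such that the pairs $(\theta_s,\sigma_s)$ are independent across states. Suppose that, for every $s$ and every $\ell\in\mathcal L$,*

$$\mathbb E\min\Big\{1,\frac{(\sigma_s-\xi_s)^+}{\ell(p_s)+\sigma_s}\Big\}\le\delta\,\mathbb E\frac{\sigma_s}{\ell(p_s)+\sigma_s}.\tag{11}$$

*Then $\Pr\big(u<v(s^{\rm ini})\big)\le\delta$.*

*Proof.* Let $W=\eta+\sum_sG_s\sigma_s$ with $\eta>0$. Fix $s$ and condition on the pairs of all other states. Let $\tau$ be the first time the chain is at $s$. For the chain started at $x$, put

$$h(x)=\mathbb E_x\gamma^\tau,\qquad g(x)=\mathbb E_x\sum_{t<\tau}\gamma^t\sigma_{s_t}.$$

Neither function depends on $(\theta_s,\sigma_s)$. Splitting the path at its visits to $s$ gives

$$G_s=\frac{h(s^{\rm ini})}{1-\gamma p_s\cdot h},\qquad W=\eta+g(s^{\rm ini})+G_s(\sigma_s+\gamma p_s\cdot g).$$

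If $h(s^{\rm ini})=0$, then $G_s=0$. Otherwise $G_s/W=1/(\ell(p_s)+\sigma_s)$, where $\ell$ has the coefficients

$$c_x=\frac{(\eta+g(s^{\rm ini}))(1-\gamma h(x))}{h(s^{\rm ini})}+\gamma g(x)>0.$$

So (11) yields $\mathbb E\min\{1,G_s(\sigma_s-\xi_s)^+/W\}\le\delta\,\mathbb E[G_s\sigma_s/W]$. The right-hand sides sum to at most $\delta$.

When $u\le v(s^{\rm ini})-\eta$, equation (1) gives $\sum_sG_s(\sigma_s-\xi_s)^+\ge W$, so the minima sum to at least one. This event therefore has probability at most $\delta$. Let $\eta\downarrow0$. ∎

### 4.1 Proof of Theorem 4

Part 1 is Lemma 4 with $\sigma_s=\xi_s^+$.

For part 2, fix $\nu$ and $\ell$. Put $a=\mathbb E[Y^+/(1+Y^+)]$ and $b=\nu(Y\le-1)$, and assume $b>0$. Lemma 3 gives an instance that fails exactly when a sum of $N$ independent copies of $Y$ is negative.

The sum is negative if some $Y_k\le-1$ and $\sum_kY_k^+<1$. Both events are decreasing in the $Y_k$. The second has probability at least $1-N\,\mathbb E\min\{1,Y^+\}\ge1-2Na$. Decreasing events of independent variables are positively correlated (Harris's inequality), so the failure probability is at least $(1-e^{-Nb})(1-2Na)$.

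If $a=0$, let $N\to\infty$. If $0<a\le1/4$, take $N=\lfloor1/(4a)\rfloor\ge1/(8a)$, which gives at least

$$\tfrac12\big(1-e^{-b/(8a)}\big)\ge\min\{1,b/a\}/18.$$

If $a>1/4$, a single copy fails with probability at least $b\ge b/(4a)$. ∎

### 4.2 Proof of Theorem 5

Fix $0<\Lambda<\ln(1/\delta)$. We verify (11) at each state with $e^{-\Lambda}$ in place of $\delta$. Letting $\Lambda\uparrow\ln(1/\delta)$ then proves the theorem.

Write the residual as $\xi=p\cdot f$. It is nonnegative on $\mathcal U_\delta(\alpha)$. If $f\ge0$, take $\sigma=0$. Otherwise put $\beta_0=1/|\min f|$.

*Step 1: choosing a scale.* We use the duality of Honda and Takemura [14]. For $b\in\mathcal J$, let $\beta$ maximize $\phi_b(\beta)=\sum_xb_x\ln(1+\beta f_x)$ on $[0,\beta_0]$. We claim that some distribution $p$ has $p\cdot f\le0$ and $\mathrm{KL}(b\|p)\le\phi_b(\beta)$.

If $\beta=0$, take $p=b$. Otherwise $\phi_b'(\beta)\ge0$, with equality unless $\beta=\beta_0$. Put $p_x=b_x/(1+\beta f_x)$ on the support of $b$, and place the remaining mass $\beta\phi_b'(\beta)$ at a minimizer of $f$. Then $p\cdot f=\phi'_b(\beta)(1-\beta/\beta_0)=0$, and the claim follows.

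If $(|\alpha|-1)\phi_b(\beta)<\ln(1/\delta)$, then moving $p$ slightly toward a minimizer of $f$ gives a point of $\mathcal U_\delta(\alpha)$ with negative residual. Hence $(|\alpha|-1)\sup_\beta\phi_b(\beta)\ge\ln(1/\delta)$ for every $b\in\mathcal J$.

The function $\phi_b(\beta)$ is concave in $\beta\in[0,\beta_0)$ and linear in $b$, and $\mathcal J$ is convex and compact. By the minimax theorem, there is a single $\beta\in(0,\beta_0)$ with

$$(|\alpha|-1)\sum_xb_x\ln t_x\ge\Lambda\quad\text{for all }b\in\mathcal J,\qquad\text{where }t_x=1+\beta f_x.\tag{12}$$

*Step 2: checking (11).* Write $p=\Gamma/|\Gamma|$ with independent $\Gamma_x\sim\mathrm{Gamma}(\alpha_x,1)$, and take $\sigma=1/(\beta|\Gamma|)$. For a positive vector $c$, let $Z(c)=\mathbb E[1/(1+c\cdot\Gamma)]$. Since $(1-a)^+\le e^{-a}$, it suffices to prove

$$\mathbb E\frac{e^{-\beta f\cdot\Gamma}}{1+c\cdot\Gamma}\le e^{-\Lambda}Z(c).\tag{13}$$

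By rescaling the Gamma variables, the left side equals $Z(c/t)\prod_xt_x^{-\alpha_x}$, with coordinatewise division. Put

$$y_x=-\frac{\partial\ln Z}{\partial\ln c_x}=\frac1Z\,\mathbb E\frac{c_x\Gamma_x}{(1+c\cdot\Gamma)^2}.$$

Then $y\ge0$ and $\sum_xy_x\le1$. We next integrate by parts, as Enriquez and Sabot [15] did to bound Kalikow's chain in a Dirichlet environment. The identity $\mathbb E[(\Gamma_x-\alpha_x)F]=\mathbb E[\Gamma_x\partial_xF]$, applied to $F=1/(1+c\cdot\Gamma)$, gives

$$\alpha_x-y_x=\frac1Z\,\mathbb E\frac{\Gamma_x}{1+c\cdot\Gamma}\ge0.$$

Integrate along the segment from $\ln c$ to $\ln(c/t)$. This yields $Z(c/t)=Z(c)\prod_xt_x^{\bar y_x}$, where $0\le\bar y\le\alpha$ and $\sum_x\bar y_x\le1$. The vector $\alpha-\bar y$ has total at least $|\alpha|-1$, so its normalization lies in $\mathcal J$. By (12), $\sum_x(\alpha_x-\bar y_x)\ln t_x\ge\Lambda$, which proves (13). ∎

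## 5 Numerical examples

The two examples below are computed in closed form.

**The corridor.** Each step costs one unit. In each cell the agent either moves forward or stays. The forward probability is $1$ in $\mathcal P^1$ and lies in $[0.01,1]$ in $\mathcal P^2$, with $\lambda_1=0.99$. We report limits as $\gamma\to1$.

Here $X^1$ contains only the forward move. Suppose an outer parameter with forward probability $a$ supplies a fraction $\rho$ of that move. The mixture then takes $1-\rho+\rho/a$ steps per cell. So the worst case in $\widehat{\mathcal P}(D)$ is $1+0.99/D$ for $D\ge0.01$.

| Method | Steps per cell | Guarantee for parameters drawn once |
|---|---|---|
| Set of [1] | 1.01 | None |
| $\widehat{\mathcal P}(1)$ | 1.99 | In expectation, and attained |
| $\widehat{\mathcal P}(0.099)$ | 11 | With probability 90%, for every $N$ |
| Union bound, $N>10$ | 100 | Always |

For $N=11$, the probability that some cell has forward probability $0.01$ can be $1-0.99^{11}>0.1$. The average is then at least $(10+100)/11=10$ steps per cell. So no figure below 10 holds at 90% confidence for all $N$.

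**Raising the outer weight does not suffice.** One might keep the set $(1-\omega)\mathcal P^1+\omega\mathcal P^2$ of [1] and increase $\omega$. This fails for every $\omega\in(0,1)$, even without cycles.

Put $c=(1-\omega)/\omega$ and $B=1+1/c$, and arrange states $k=0,\dots,N-1$ in a line that ends at an absorbing state of reward zero. At state $k$, the only inner parameter pays $(B/\gamma)^k$ and moves on. A second parameter pays $-c(B/\gamma)^k$ and moves to the absorbing state. The set $\mathcal P^2$ is the segment between the two.

The weighted set accepts $v=0$. But if the second parameter first occurs at state $k$, the value is $\sum_{i<k}B^i-cB^k=-c$. The failure probability can therefore be $1-\lambda_1^N$, which tends to one.

## 6 Concluding remarks

Nested confidence sets remain useful when the parameters are drawn once, however large the MDP is. A single robust MDP gives a high-probability bound. Up to the rescaling in Theorems 1 and 2, no local update that is valid in all MDPs certifies more. The size of the set is governed by how far a rare parameter can suppress an individual transition. In particular, a parameter that blocks a transition in $X^1$ belongs to $\widehat{\mathcal P}(D)$ for every $D$, however unlikely it is.

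These results identify the best local certificate for stationary policies. They do not compute the exact percentile-optimal policy, or the value of a policy that learns while it acts. Two questions remain open: the best backup for a fixed discount factor, and the gap between the two bounds of Theorem 4 for general priors.
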